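# A modulus-based continuation method for sufficient horizontal linear complementarity problems with a polylogarithmic bound uniform in the source term

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study feasible horizontal linear complementarity problems (HLCPs) whose matrix pair is sufficient. This class contains all monotone pairs, and it strictly contains the class for which Lin, Zhang and Xie proved convergence of a spectral gradient projection method. We truncate the modulus in the equivalent absolute value equation and remove the truncation by a predictor–corrector continuation. The iterates converge R-linearly to a solution. Relative residual $\varepsilon$ is reached with $\kappa^{O(1)}\log^5(2\kappa/\varepsilon)$ matrix–vector products, where $\kappa$ is a condition number of the matrix pair alone and need not be known. The bound involves neither the source term nor, except through $\kappa$, the dimension. For monotone pairs, $O(\kappa^{3/2}\log^3(2\kappa/\varepsilon))$ steps suffice if each step may solve a system with one fixed matrix. In contrast, the spectral gradient projection method and the restarted Halpern iteration need $\Omega(1/\varepsilon)$ steps for a fixed $2\times2$ pair and a suitable source term.

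**Keywords:** horizontal linear complementarity problem; modulus-based algorithm; sufficient pair; continuation; condition number

**Mathematics Subject Classification:** 65H20, 65K15, 90C33

## 1. Introduction

Let $A,B\in\mathbb R^{n\times n}$ and $q\in\mathbb R^n$. The horizontal linear complementarity problem (HLCP) asks for vectors $x,y$ with

$$Ax-By=q,\qquad x\ge0,\qquad y\ge0,\qquad \langle x,y\rangle=0.\tag{1.1}$$

It is *feasible* if the first three conditions can be met. The case $B=I$ is the linear complementarity problem (LCP). Throughout, $\|\cdot\|$ is the Euclidean norm or the induced matrix norm.

Such problems model equilibria in engineering and economics [1]. Modulus-based methods rewrite (1.1) as an absolute value equation [2]. Building on [3, 4], Lin, Zhang and Xie [5] applied a spectral gradient projection method, called M-MMSGP, to that equation. Their main result [5, Theorem 4.2] gives convergence, without a rate, when

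$$B-A\ \text{is invertible and}\ (B-A)^{-1}A\ \text{is positive semidefinite}.\tag{1.2}$$

Their proof also uses the existence of a solution. This does not follow from (1.2), as $A=0$, $B=q=1$ shows.

Rates are known for related first-order methods. For monotone absolute value equations, Wang and Xia [6] obtained an $O(k^{-1/2})$ residual bound, and linear convergence under strong monotonicity. Halpern's iteration has residual $O(1/k)$ for any nonexpansive map with a fixed point [7]. He [8] proved linear convergence of a projection method for positive semidefinite LCPs, and Alcantara and Lee [9] did so for $P$-matrices. Error bounds also give linear convergence for piecewise linear fixed-point iterations [10], and restarted Halpern iterations improve the local rate [11]. For singular problems, however, the constant in these error bounds, or the region where they hold, depends on $q$. Example 5.1 shows that this dependence can be severe.

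Bounds that avoid this dependence are available in two settings. Interior-point methods handle sufficient LCPs, but their iteration bounds grow with $n$ and every iteration solves a new linear system; see Ma, Végh and Vladu [12] for recent bounds. For linear programming, Cole, Hertrich, Tao and Végh [13] gave a first-order method whose cost is polynomial in the dimensions and in a circuit imbalance of the constraint matrix, and polylogarithmic in the other data and the accuracy. Theirs is the closest earlier result that we know, and we take from it the aim of a matrix-only bound and the idea of working scale by scale. Their method relies on an objective function and its reduced costs, which a general HLCP does not have.

We obtain a bound of this kind for every feasible HLCP with a sufficient pair. The main device is to replace $|z|$ by $\max\{|z|,(1-s)|\bar z|\}$, where $\bar z$ is an approximate solution, and to move $s$ from nearly $0$ to nearly $1$. An explicit extrapolation doubles $s/(1-s)$. Its error is controlled by the *residual* of $\bar z$, however far $\bar z$ is from the solution set (Lemma 4.3).

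This improves [5, Theorem 4.2] in three ways. Condition (1.2) is weakened to sufficiency, no matrix has to be inverted, and convergence comes with a polylogarithmic bound that is uniform in $q$ (Theorems 4.1 and 4.2). The solution set may be unbounded, and strict complementarity is not required. For monotone pairs we get a sharper bound by factorizing $A+B$ once, just as [5] uses $(B-A)^{-1}$. A new algorithm is needed, because M-MMSGP admits no such bound. Our condition number can be exponential in the input length, so we do not claim polynomial running time.

Section 2 sets up the equivalent equations and the condition numbers. Section 3 states the algorithm and Section 4 analyzes it. Section 5 gives lower bounds on explicit examples, and Section 6 concludes.

## 2. Equivalent equations and auxiliary results

Absolute values, maxima and inequalities of vectors are componentwise, and $\circ$ is the componentwise product. Put $M=A+B$ and $N=B-A$. Nonnegative complementary pairs are exactly the pairs $x=|z|+z$, $y=|z|-z$ with $z\in\mathbb R^n$. Hence, as in [2, 5], problem (1.1) is equivalent to

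$$F(z):=Mz-N|z|-q=0,\tag{2.1}$$

and $F(z)=Ax-By-q$. Let $Z^*$ be the solution set of (2.1).

**Definition 2.1.** The pair $(A,B)$ is *monotone* if $Ax=By$ implies $\langle x,y\rangle\ge0$. It is *sufficient* if both of the following hold:

- $Ax=By$ and $x\circ y\le0$ imply $x\circ y=0$;
- $(A^Tw)\circ(B^Tw)\le0$ implies $(A^Tw)\circ(B^Tw)=0$.

For $B=I$ this is the notion of Cottle, Pang and Venkateswaran [14]. Substituting $x=m+v$, $y=m-v$, we can write the two conditions as

$$Mv=Nm,\quad |m|\le|v|\quad\Longrightarrow\quad|m|=|v|,\tag{2.2}$$

$$|M^Tw|\le|N^Tw|\quad\Longrightarrow\quad|M^Tw|=|N^Tw|.\tag{2.3}$$

**Lemma 2.1.** *Condition (1.2) implies that $(A,B)$ is monotone. A monotone pair is sufficient, its matrix $M$ is invertible, and $\|M^{-1}N\|\le1$.*

*Proof.* Under (1.2), $Ax=By$ gives $y=(B-A)^{-1}A(x-y)$. Hence $\langle x-y,y\rangle\ge0$, and so $\langle x,y\rangle\ge0$.

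Monotonicity means that $Mv=Nm$ implies $\|v\|\le\|m\|$. This gives (2.2), the invertibility of $M$, and $\|M^{-1}N\|\le1$. Transposing, we get $\|N^Tw\|\le\|M^Tw\|$, which gives (2.3). □

Both inclusions are strict. The pair $A=2$, $B=1$ is monotone and violates (1.2). The pair $A=\left(\begin{smallmatrix}0&1\\-2&0\end{smallmatrix}\right)$, $B=I$ is sufficient and not monotone.

**Assumption 2.1.** The pair $(A,B)$ is sufficient, $\|M\|\le1$ and $\|N\|\le1$.

**Assumption 2.2.** The pair $(A,B)$ is monotone and $M=I$.

The norm conditions in Assumption 2.1 are obtained by dividing $A,B,q$ by an upper bound for $\|A\|+\|B\|$. A monotone problem satisfies Assumption 2.2 after multiplication by $(A+B)^{-1}$; a product with the new $N$ then costs one product with $B-A$ and one solve with $A+B$. Residuals and condition numbers always refer to the normalized data. By Lemma 2.1, Assumption 2.2 implies Assumption 2.1. *Assumption 2.1 is in force until the end of Section 4.*

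For $\tau\in\mathbb R^n_+$, define the truncated map

$$\Phi_\tau(\zeta)=M\zeta-N\max\{|\zeta|,\tau\},$$

so that $F=\Phi_0-q$. Let $\mathcal B$ be the set of diagonal matrices $\Theta=\operatorname{diag}(\theta_i)$ with entries in $[-1,1]$, and let $\mathcal D$ be the subset with entries in $\{-1,0,1\}$. Put

$$J_\Theta=M-N\Theta,\qquad E_\Theta=I-|\Theta|.$$

Note that $\|J_\Theta\|\le2$. For any $\zeta,\zeta'$ there is a $\Theta\in\mathcal B$ with

$$\max\{|\zeta|,\tau\}-\max\{|\zeta'|,\tau\}=\Theta(\zeta-\zeta'),\qquad \Phi_\tau(\zeta)-\Phi_\tau(\zeta')=J_\Theta(\zeta-\zeta').\tag{2.4}$$

We say that $\Theta\in\mathcal D$ *fits* $(\zeta,\tau)$ if $\theta_i\zeta_i\ge\tau_i$ whenever $\theta_i\ne0$, and $|\zeta_i|\le\tau_i$ whenever $\theta_i=0$. Some $\Theta$ always fits, and then

$$\Phi_\tau(\zeta)=J_\Theta\zeta-NE_\Theta\tau.\tag{2.5}$$

**Lemma 2.2.**

(a) *The matrix $J_\Theta+\mu M$ is invertible for all $\Theta\in\mathcal B$ and $\mu>0$. In particular, $M$ is invertible.*

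(b) *For $\Theta\in\mathcal D$, we have $\ker J_\Theta\subseteq\ker E_\Theta$ and $\operatorname{range}(NE_\Theta)\subseteq\operatorname{range}J_\Theta$.*

(c) *For $\Theta\in\mathcal D$, the kernel and the range of $G_\Theta=M^{-1}J_\Theta$ are complementary subspaces.*

*Proof.* (a) If $(1+\mu)Mv=N\Theta v$, then (2.2) gives $|\Theta v|=(1+\mu)|v|$, so $v=0$.

(b) If $Mv=N\Theta v$, then (2.2) gives $|\Theta v|=|v|$, that is, $E_\Theta v=0$. If $J_\Theta^Tw=0$, then $M^Tw=\Theta N^Tw$, and (2.3) gives $E_\Theta N^Tw=0$. Taking orthogonal complements proves the second inclusion.

(c) Suppose $G_\Theta w=v$ and $G_\Theta v=0$. Then $M(w-(t+1)v)=N\Theta(w-tv)$ for all $t$. For large $t$ we have $|\Theta(w-tv)|\le|w-(t+1)v|$, with strict inequality wherever $v_i\ne0$. By (2.2), $v=0$. □

By (c), $G_\Theta$ has a group inverse $G_\Theta^\#$, which vanishes on its kernel and inverts it on its range.

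**Definition 2.2.** With $R_\Theta=G_\Theta^\#M^{-1}$, let

$$\kappa=\max_{\Theta\in\mathcal D}\|R_\Theta\|,\qquad \chi=\max_{\Theta\in\mathcal D}\|E_\Theta R_\Theta\|,\qquad \Lambda=\sup_{\Theta\in\mathcal B,\ \mu>0}\mu\|(J_\Theta+\mu M)^{-1}\|.$$

These numbers depend only on $(A,B)$. If $J_\Theta$ is invertible, then $R_\Theta=J_\Theta^{-1}$. Thus $\kappa$ extends to singular problems the condition number used for absolute value equations in [15].

For $\Theta\in\mathcal D$, the projector onto $\ker G_\Theta$ along $\operatorname{range}G_\Theta$ is $P_\Theta=I-R_\Theta J_\Theta$. Treating the two subspaces separately gives, for $0<\mu<1/\kappa$,

$$(J_\Theta+\mu M)^{-1}=\mu^{-1}P_\Theta M^{-1}+(I+\mu R_\Theta M)^{-1}R_\Theta.\tag{2.6}$$

In particular,

$$\|(J_\Theta+\mu M)^{-1}g\|\le\frac{\kappa}{1-\mu\kappa}\|g\|\qquad\text{for }g\in\operatorname{range}J_\Theta.\tag{2.7}$$

The next proof uses a convex-combination argument familiar from interval systems and weighted least squares [16, 17].

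**Lemma 2.3.**

(a) *$\|E_\Theta v\|\le\chi\|J_\Theta v\|$ for all $\Theta\in\mathcal B$ and $v\in\mathbb R^n$.*

(b) *$1\le\chi\le\kappa$ and $1\le\Lambda\le12\kappa^3$.*

(c) *Under Assumption 2.2, $R_\Theta$ is the Moore–Penrose inverse of $J_\Theta$, $\Lambda=1$, and $\chi\le\sqrt{2\kappa}$.*

*Proof.* Fix $\mu>0$ and $f\in\mathbb R^n$, and put $v_\Theta=(J_\Theta+\mu M)^{-1}f$. We claim that for $\Theta\in\mathcal B$, the pair $(v_\Theta,E_\Theta v_\Theta)$ is a convex combination of the corresponding pairs for matrices in $\mathcal D$.

Suppose $t=|\theta_i|\in(0,1)$. Obtain $\Theta^0$ and $\Theta^1$ by replacing $\theta_i$ with $0$ and with $\operatorname{sign}\theta_i$. Let $\delta,\delta^0,\delta^1$ be the determinants of the three systems and $v,v^0,v^1$ their solutions. The determinants have the same sign by Lemma 2.2(a). Only column $i$ changes, so Cramer's rule gives

$$\delta=(1-t)\delta^0+t\delta^1,\qquad \delta v=(1-t)\delta^0v^0+t\delta^1v^1,\qquad \delta v_i=\delta^0v_i^0.$$

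With $\lambda=t\delta^1/\delta\in(0,1)$, we get $v=(1-\lambda)v^0+\lambda v^1$ and $(1-t)v_i=(1-\lambda)v_i^0$. Hence also $E_\Theta v=(1-\lambda)E_{\Theta^0}v^0+\lambda E_{\Theta^1}v^1$. Induction on the number of fractional entries proves the claim.

(a) By the claim,

$$\|E_\Theta v\|\le\max_{\Theta'\in\mathcal D}\|E_{\Theta'}(J_{\Theta'}+\mu M)^{-1}\|\;\|(J_\Theta+\mu M)v\|.$$

Lemma 2.2(b) gives $E_{\Theta'}P_{\Theta'}=0$. By (2.6), the maximum therefore tends to $\chi$ as $\mu\to0$.

(b) Taking $\Theta=0$ gives $1\le\|M^{-1}\|\le\chi\le\kappa$, and letting $\mu\to\infty$ gives $\Lambda\ge1$. For $\mu\le\mu_0:=1/(2\kappa)$, the claim and (2.6) give, for all $\Theta\in\mathcal B$,

$$\mu\|(J_\Theta+\mu M)^{-1}\|\le(1+2\kappa)\kappa+1\le4\kappa^2.$$

For $\mu>\mu_0$, put $t=(1+\mu_0)/(1+\mu)<1$. Then $J_\Theta+\mu M=t^{-1}(J_{t\Theta}+\mu_0M)$, so the left-hand side is at most $4\kappa^2(1+\mu_0)/\mu_0\le12\kappa^3$.

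(c) Here $\langle J_\Theta v,v\rangle\ge0$ for all $v$. This gives $\Lambda\le1$ and $\ker J_\Theta=\ker J_\Theta^T$, so the group inverse is the Moore–Penrose inverse. For $\Theta\in\mathcal D$ and $w=R_\Theta f$, we have $\|J_\Theta w\|\le\|f\|$ and

$$\|E_\Theta w\|^2=\|w\|^2-\|\Theta w\|^2\le\|w\|^2-\|w-J_\Theta w\|^2\le2\langle w,J_\Theta w\rangle\le2\kappa\|f\|^2.\qquad\square$$

**Lemma 2.4.** *For $\mu>0$, $\tau\ge0$ and $c\in\mathbb R^n$, the equation $\Phi_\tau(\zeta)+\mu M\zeta=c$ has exactly one solution. Suppose that $\mu,\tau,c$ are rational functions, without poles, of a parameter in a compact interval. Then the solution is continuous, and the interval splits into finitely many subintervals on each of which one $\Theta\in\mathcal D$ fits and the solution is rational.*

*Proof.* By (2.4), the continuous map $\Phi_\tau+\mu M$ multiplies distances by at least $\mu/\Lambda$. So it is injective and has closed range. The range is also open, by invariance of domain, and hence equals $\mathbb R^n$.

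For each $\Theta\in\mathcal D$, the function $\zeta_\Theta=(J_\Theta+\mu M)^{-1}(c+NE_\Theta\tau)$ is rational without poles. The parameters for which $\Theta$ fits $(\zeta_\Theta,\tau)$ form a finite union of closed intervals, possibly single points. On this set $\zeta_\Theta$ is the solution, by (2.5). These sets cover the interval, and both assertions follow. □

**Theorem 2.1.** *If (1.1) is feasible, then $\Phi_\tau(\zeta)=q$ is solvable for every $\tau\ge0$.*

*Proof.* A feasible pair gives vectors with $m^0\ge|\zeta^0|$ and $M\zeta^0-Nm^0=q$, that is, $\Phi_{m^0}(\zeta^0)=q$. Put $\tau(t)=(1-t)m^0+t\tau$ for $t\in[0,1]$. For $0<\mu\le1/(2\kappa)$, let $\zeta(t)$ solve

$$\Phi_{\tau(t)}(\zeta)+\mu M(\zeta-\zeta^0)=q.$$

Then $\zeta(0)=\zeta^0$. On each subinterval of Lemma 2.4 we have $(J_\Theta+\mu M)\zeta'(t)=NE_\Theta(\tau-m^0)$. Lemma 2.2(b) and (2.7) give $\|\zeta(1)-\zeta^0\|\le2\kappa\|\tau-m^0\|$. Any cluster point of $\zeta(1)$ as $\mu\to0$ is a solution. □

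For $\tau=0$ this is the known fact that feasible sufficient problems are solvable [14].

## 3. Algorithm

The method calls a *corrector* with input $(\tau,c,p,\eta)$. The corrector starts at $p$ and returns a point $\zeta$ with $\|\Phi_\tau(\zeta)-c\|\le\eta$. We use two correctors, both built from known ideas. The first combines Tikhonov regularization [18] with gradient projection onto a nonconvex set, as used for the LCP in [9]. The second is Halpern's iteration [7].

**Corrector G** (under Assumption 2.1). Let $\Gamma=\{(\zeta,m):m=\max\{|\zeta|,\tau\}\}$. For $\mu=1,\frac12,\frac14,\dots$, put

$$r(\zeta,m)=M\zeta-Nm-c+\mu M(\zeta-p),\qquad W=[(1+\mu)M,\ -N].$$

Start from $u=(p,\max\{|p|,\tau\})$. While $\|r(u)\|>\mu\eta$, replace $u=(\zeta,m)$ by a point of $\Gamma$ nearest to $u-\frac1{10}W^Tr(u)$. Then return $\zeta$ if $\|\Phi_\tau(\zeta)-c\|\le\eta$, and otherwise pass to the next $\mu$.

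**Corrector H** (under Assumption 2.2). Let $T(w)=N\max\{|w|,\tau\}+c$, $w^0=p$ and

$$w^{i+1}=\frac1{i+2}\,p+\frac{i+1}{i+2}\,T(w^i).$$

Return the first $w^i$ with $\|w^i-T(w^i)\|\le\eta$.

A *step* is one evaluation of $r$ or $T$ together with the following update or test. The set $\Gamma$ is a product of planar curves with at most three straight pieces each. So a step of G costs a bounded number of products with $M,N,M^T,N^T$ and $O(n)$ further operations. A step of H costs one product with $N$ and $O(n)$ operations.

Let $\Pi_\tau$ denote the projection onto the box $[-\tau,\tau]$.

**Algorithm 3.1.** Modulus-based continuation method for (2.1)

**Step 0:** Choose a corrector, $z^0\in\mathbb R^n$ and $\varepsilon\ge0$. Set $\varepsilon_0=\|q\|+2\|z^0\|$ and $k=0$.

**Step 1:** Set $\varepsilon_k=2^{-k}\varepsilon_0$. If $\varepsilon_k\le\varepsilon$, return $z^k$.

**Step 2:** Run the corrector on $(0,q,z^k,\varepsilon_k/2)$ for at most $k+1$ steps. If it returns a point within distance $\varepsilon_0$ of $z^k$, call that point $z^{k+1}$ and go to Step 6.

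**Step 3:** Set

$$\ell_k=2k+3+\left\lceil\log_2\left(1+\frac{\|z^k\|}{\varepsilon_0}\right)\right\rceil,\qquad\eta_k=\frac{\varepsilon_k}{4\ell_k},$$

$$s_j=\frac1{1+2^{k+1-j}},\qquad\tau_j=(1-s_j)|z^k|,\qquad c^0=q,\qquad p^1=(1-s_1)z^k.$$

**Step 4:** For $j=1,\dots,\ell_k$, let $\zeta^j$ be the output of the corrector on $(\tau_j,c^{j-1},p^j,\eta_k)$, and set

$$c^j=\Phi_{\tau_j}(\zeta^j),\qquad p^{j+1}=\frac{2\zeta^j-\Pi_{\tau_j}(\zeta^j)}{1+s_j}.\tag{3.1}$$

**Step 5:** Set $z^{k+1}=\zeta^{\ell_k}$.

**Step 6:** Replace $k$ by $k+1$ and go to Step 1.

**Remark 3.1.** The algorithm uses none of $\kappa,\chi,\Lambda$, and it stores a bounded number of vectors. The vector $c^j$ is available from the last corrector step.

**Remark 3.2.** First-order methods are slow on long regions where $F$ is small and nearly constant. After truncation, component $i$ meets a breakpoint when it has moved by $s|z_i^k|$ rather than by $|z_i^k|$. Informally, such a region is first crossed in miniature, and (3.1) enlarges the result. Step 2 is needed only for the convergence of the whole sequence.

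**Lemma 3.1.** *Suppose that $\Phi_\tau(\zeta^*)=c$, $\|\zeta^*-p\|\le D$ and $t:=D/\eta\ge1$. Then Corrector G stops within $O(\Lambda^4t^2\log(2\Lambda t))$ steps. Under Assumption 2.2, Corrector H stops within $\lceil2t\rceil$ steps. In both cases the output satisfies $\|\zeta-p\|\le3\Lambda D$.*

*Proof.* For H, the map $T$ is nonexpansive and fixes $\zeta^*$. Lieder's theorem [7] states that in this situation $\|w^i-T(w^i)\|\le2\|w^0-\zeta^*\|/(i+1)$. This gives the count. By induction $\|w^i-\zeta^*\|\le D$, so $\|w^i-p\|\le2D$.

For G, fix $\mu$. Let $u+d$ be the successor of $u$, and write $r=r(u)$. Since $u\in\Gamma$, the nearest-point property gives $2\langle W^Tr,d\rangle\le-10\|d\|^2$. As $\|W\|^2\le5$,

$$\|r(u+d)\|^2\le\|r\|^2-5\|d\|^2.$$

In each component, the nearest point minimizes a squared distance along a graph with slopes in $[-1,1]$. There the left derivative is nonpositive and the right derivative is nonnegative, so the derivative formula vanishes for some intermediate slope $\theta_i$. Hence $[I,\ \Theta](d+\frac1{10}W^Tr)=0$ for some $\Theta\in\mathcal B$. Since $[I,\ \Theta]W^T=(J_\Theta+\mu M)^T$, we obtain $(\mu/\Lambda)\|r\|\le10\sqrt2\,\|d\|$. Therefore

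$$\|r(u+d)\|^2\le\left(1-\frac{\mu^2}{40\Lambda^2}\right)\|r\|^2.$$

The initial residual has norm at most $2D$. So the loop for this $\mu$ takes at most $2+80(\Lambda/\mu)^2\ln(2t/\mu)$ steps.

When it ends, (2.4) gives $r=(J_{\Theta'}+\mu M)(\zeta-\zeta^*)+\mu M(\zeta^*-p)$ for some $\Theta'\in\mathcal B$. Thus $\|\zeta-\zeta^*\|\le\Lambda(\eta+D)$ and $\|\zeta-p\|\le3\Lambda D$. Consequently,

$$\|\Phi_\tau(\zeta)-c\|\le\mu\eta+3\mu\Lambda D\le4\mu\Lambda D.$$

The corrector therefore returns no later than the first $\mu\le1/(4\Lambda t)$, and every $\mu$ it uses exceeds $1/(8\Lambda t)$. Summing over these values of $\mu$ gives the count. □

## 4. Convergence analysis

In Lemmas 4.1–4.3 we fix $\bar z\in\mathbb R^n$ and $s\in(0,1)$, and put $a=|\bar z|$ and $\tau=(1-s)a$. For $\Theta\in\mathcal D$, let $b_\Theta=|\Theta|a-\Theta\bar z$. Then

$$J_\Theta\bar z-NE_\Theta a=\Phi_0(\bar z)+Nb_\Theta.\tag{4.1}$$

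**Lemma 4.1.** *Let $\zeta\in\mathbb R^n$ and $\rho=\|\Phi_\tau(\zeta)-\Phi_0(\bar z)\|$. Then $\|\Pi_\tau(\zeta)-(1-s)\bar z\|\le\chi\rho$. If $\Theta$ fits $(\zeta,\tau)$, then also $(1-s)\|b_\Theta\|\le\chi\rho$.*

*Proof.* Put $v=\zeta-\bar z$, $m=\max\{|\zeta|,\tau\}$ and $w=\Pi_\tau(\zeta)-(1-s)\bar z$. Since $\tau\le a$, we have $\Phi_\tau(\bar z)=\Phi_0(\bar z)$. By (2.4), there is $\Theta'\in\mathcal B$ with $m-a=\Theta'v$ and $\|J_{\Theta'}v\|=\rho$. By Lemma 2.3(a), the first bound follows once we show

$$|w_i|\le|v_i|-|m_i-a_i|=|(E_{\Theta'}v)_i|.$$

By symmetry assume $\bar z_i=a_i\ge0$. There are three cases.

- If $\zeta_i\ge\tau_i$, then $w_i=0$.
- If $|\zeta_i|\le\tau_i$, both sides equal $\tau_i-\zeta_i$.
- If $\zeta_i\le-\tau_i$, the left side is $2\tau_i$ and the right side is $2\min\{a_i,|\zeta_i|\}\ge2\tau_i$.

If $\Theta$ fits $(\zeta,\tau)$, then $\Theta\Pi_\tau(\zeta)=|\Theta|\tau$. Hence $(1-s)b_\Theta=\Theta w$, which gives the second bound. □

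**Lemma 4.2.** *If (1.1) is feasible, then $\Phi_\tau(\zeta)=q$ has a solution with*

$$\|\zeta-(1-s)\bar z\|\le\kappa\big(s\|q\|+2\chi\|F(\bar z)\|\big).$$

*Proof.* By Theorem 2.1, there is a solution $\zeta$ nearest to $(1-s)\bar z$. Put $v=\zeta-(1-s)\bar z$. Let $\theta_i=\operatorname{sign}\zeta_i$ if $|\zeta_i|>\tau_i$, and $\theta_i=0$ otherwise.

If $u\in\ker J_\Theta$, then $E_\Theta u=0$. So for small $|t|$, $\Theta$ fits $(\zeta+tu,\tau)$ and $\zeta+tu$ is a solution. Hence $v\perp\ker J_\Theta$. Since $R_\Theta J_\Theta v-v\in\ker J_\Theta$, we get $\|v\|\le\|R_\Theta J_\Theta v\|\le\kappa\|J_\Theta v\|$.

By (2.5) and (4.1),

$$J_\Theta v=sq-(1-s)\big(F(\bar z)+Nb_\Theta\big).$$

Now apply Lemma 4.1 with $\rho=\|F(\bar z)\|$, and use $\chi\ge1$. □

The following estimate for the predictor (3.1) is the core of the analysis.

**Lemma 4.3.** *Let $\zeta\in\mathbb R^n$, $c=\Phi_\tau(\zeta)$ and $\rho=\|c-\Phi_0(\bar z)\|$. Put*

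$$s^+=\frac{2s}{1+s},\qquad p=\frac{2\zeta-\Pi_\tau(\zeta)}{1+s}.$$

*Then there is a point $\zeta^+$ with $\Phi_{(1-s^+)a}(\zeta^+)=c$ and $\|\zeta^+-p\|\le4\chi\kappa\rho$.*

*Proof.* Let $h=\Pi_\tau(\zeta)/(1-s)$ and $d=(\zeta-h)/s$. Then $\zeta=h+sd$ and $p=h+s^+d$. By Lemma 4.1,

$$\|h-\bar z\|\le\frac{\chi\rho}{1-s}.\tag{4.2}$$

Fix $0<\mu<s/\kappa$. For $\sigma\in[s,s^+]$, define $e(\sigma)$ by

$$\Phi_{(1-\sigma)a}(\zeta(\sigma))+\mu Me(\sigma)=c,\qquad\zeta(\sigma)=h+\sigma\big(d+e(\sigma)\big).\tag{4.3}$$

As an equation for $\zeta(\sigma)$, this has the form of Lemma 2.4, with regularization parameter $\mu/\sigma$. So $e$ is well defined, continuous and piecewise rational, and $e(s)=0$ by uniqueness. Let $S=\max_\sigma\|e(\sigma)\|$.

Consider a subinterval on which a single $\Theta$ fits. By (2.5), equation (4.3) reads

$$\sigma g+\mu Me+f=0,\tag{4.4}$$

where

$$g=J_\Theta(d+e)+NE_\Theta a,\qquad f=J_\Theta h-NE_\Theta a-c.$$

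The vector $f$ is constant on the subinterval. Differentiating (4.4) gives $(\sigma J_\Theta+\mu M)e'=-g$. By Lemma 2.2(b), $g\in\operatorname{range}J_\Theta$, so (2.7) applies. Together with (4.4), it yields

$$\|e'\|\le\frac{\kappa}{1-\mu\kappa/s}\cdot\frac{\|f\|+\mu S}{\sigma^2}.\tag{4.5}$$

To bound $f$, use (4.1) to write

$$f=(\Phi_0(\bar z)-c)+J_\Theta(h-\bar z)+Nb_\Theta.$$

Lemma 4.1, applied to $\zeta(\sigma)$ with $\sigma$ in place of $s$, gives $(1-\sigma)\|b_\Theta\|\le\chi(\rho+\mu S)$. Combining this with (4.2) and $\chi\ge1$, we get

$$\|f\|+\mu S\le\rho+\frac{2\chi\rho}{1-s}+\frac{\chi(\rho+\mu S)}{1-\sigma}+\mu S\le\frac{2\chi(2\rho+\mu S)}{1-\sigma}.$$

Moreover,

$$\int_s^{s^+}\frac{d\sigma}{\sigma^2(1-\sigma)}\le\frac1{1-s^+}\left(\frac1s-\frac1{s^+}\right)=\frac1{s^+}.$$

Integrating (4.5) over all subintervals therefore gives

$$s^+S\le\frac{2\chi\kappa}{1-\mu\kappa/s}\,(2\rho+\mu S).$$

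For small $\mu$, the term containing $\mu S$ can be absorbed on the left. Hence $\limsup_{\mu\to0}s^+S\le4\chi\kappa\rho$. Since $\zeta(s^+)-p=s^+e(s^+)$, the points $\zeta(s^+)$ have a cluster point $\zeta^+$ as $\mu\to0$, at distance at most $4\chi\kappa\rho$ from $p$. By (4.3), it solves the required equation. □

We can now bound the total work. All constants hidden by $O(\cdot)$ are absolute.

**Theorem 4.1.** *Let (1.1) be feasible. Run Algorithm 3.1 from any $z^0$, with Corrector G under Assumption 2.1 or with Corrector H under Assumption 2.2. Then every iteration is finite and $\|F(z^k)\|\le2^{-k}\varepsilon_0$. For $0<\varepsilon<\varepsilon_0$, put*

$$L=\lceil\log_2(\varepsilon_0/\varepsilon)\rceil+\log_2\kappa+4.$$

*The output gives $x,y\ge0$ with $\langle x,y\rangle=0$ and $\|Ax-By-q\|\le\varepsilon$. The total number of steps is*

(i) *$O(\Lambda^4\chi^2\kappa^2L^5)$, and hence $O(\kappa^{16}L^5)$, with Corrector G;*

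(ii) *at most $540\,\kappa^{3/2}L^3$ with Corrector H.*

*Proof.* Put $C=15\Lambda\chi\kappa\ge15$ and $\omega_k=1+\|z^k\|/\varepsilon_0$. We prove by induction that

$$\|F(z^k)\|\le\varepsilon_k,\qquad\omega_k\le2^kC^2.\tag{4.6}$$

Both inequalities hold for $k=0$, and both are preserved when Step 2 succeeds. The second one implies

$$\ell_k\le3k+4+2\log_2C.\tag{4.7}$$

Suppose that Steps 3–5 are executed. Write $\ell=\ell_k$, $\bar z=z^k$ and $D=5\chi\kappa\varepsilon_k$.

*The corrector calls.* We claim that each call in Step 4 starts within distance $D$ of an exact solution of its equation. For $j=1$, we have $s_1\|q\|\le\varepsilon_k$, so Lemma 4.2 gives distance at most $3\chi\kappa\varepsilon_k$. After $j$ calls,

$$\|c^j-q\|\le j\eta_k\le\tfrac14\varepsilon_k,\qquad\|c^j-\Phi_0(\bar z)\|\le\tfrac54\varepsilon_k.$$

Since $s_{j+1}=2s_j/(1+s_j)$, Lemma 4.3 proves the claim for call $j+1$. Thus Lemma 3.1 applies to every call, with

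$$t=D/\eta_k=20\chi\kappa\ell.\tag{4.8}$$

*The residual.* The choice of $\ell$ gives $\|\tau_\ell\|\le2^{k+1-\ell}\|z^k\|\le\varepsilon_k/4$. Hence

$$\|F(z^{k+1})\|\le\|c^\ell-q\|+\|\tau_\ell\|\le\varepsilon_{k+1}.$$

*The size of the iterate.* Put $v^0=0$ and $v^j=(\zeta^j-\Pi_{\tau_j}(\zeta^j))/s_j$. From (3.1) and $\tau_{j+1}=\tau_j/(1+s_j)$, we get $\Pi_{\tau_{j+1}}(p^{j+1})=\Pi_{\tau_j}(\zeta^j)/(1+s_j)$. Also $|p^1|=\tau_1$. Therefore

$$p^j-\Pi_{\tau_j}(p^j)=s_jv^{j-1},\qquad j=1,\dots,\ell.$$

The map $I-\Pi_{\tau_j}$ is nonexpansive, so Lemma 3.1 gives $\|v^j-v^{j-1}\|\le3\Lambda D/s_j=C\varepsilon_k/s_j$. Since $\sum_{j\le\ell}1/s_j\le\ell+2^{k+1}$,

$$\|z^{k+1}\|\le\|v^\ell\|+\|\tau_\ell\|\le\big(C(2+2^{-k}\ell)+\tfrac14\big)\varepsilon_0.$$

By (4.7) and $C\ge15$, we obtain $\omega_{k+1}\le C(6+2\log_2C)+\frac54\le2C^2$. This proves (4.6).

*The count.* There are $K=\lceil\log_2(\varepsilon_0/\varepsilon)\rceil\le L$ iterations. Iteration $k$ uses at most $k+1\le\ell_k$ steps in Step 2, and at most $\ell_k$ calls with $t$ as in (4.8).

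By Lemma 2.3(b), $C\le180\kappa^5$. Hence $\ell_k=O(L)$ and $\log(2\Lambda t)=O(L)$. A call of G thus takes $O(\Lambda^4\chi^2\kappa^2L^3)$ steps, and there are $O(L^2)$ calls. This proves (i).

Under Assumption 2.2, Lemma 2.3(c) gives $C\le15\sqrt2\,\kappa^{3/2}$. So $\ell_k\le3k+13+3\log_2\kappa\le3L$ for $k<K$. A call of H takes at most $\lceil2t\rceil\le58\kappa^{3/2}\ell_k$ steps. An iteration therefore takes at most $60\kappa^{3/2}\ell_k^2\le540\kappa^{3/2}L^2$ steps, which proves (ii). □

For $z^0=0$ we have $\varepsilon_0=\|q\|$. The bounds then depend only on the matrix pair and on the relative residual $\varepsilon/\|q\|$.

To prove convergence of the iterates we need a local error bound. It is a form of Hoffman's bound [19], and we include the usual argument to identify the constant.

**Lemma 4.4.** *If $Z^*\ne\emptyset$, there is $\delta>0$, depending on $A,B,q$, such that $\operatorname{dist}(z,Z^*)\le\kappa\|F(z)\|$ whenever $\|F(z)\|<\delta$.*

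*Proof.* The map $F$ sends each closed orthant onto a closed polyhedron. Hence, if $\|F(z)\|$ is small enough, a closed orthant containing $z$ also contains some $z^*\in Z^*$. Let $\Sigma$ be the sign matrix of that orthant, and put $v=z^*-z$. The pointed polyhedron

$$X=\{d:\ J_\Sigma d=-F(z),\ \ d\circ v\ge0,\ \ d_i=0\text{ if }v_i=0\}$$

contains $v$. Write $v=d+u$, where $d$ is a convex combination of vertices and $u$ is a recession direction. Each $d_i$ lies between $0$ and $v_i$. So $z+d$ lies in the orthant and belongs to $Z^*$.

It remains to bound a vertex $d'$. The columns of $J_\Sigma$ indexed by its support are linearly independent. Let $\Theta$ equal $\Sigma$ on this support and $0$ elsewhere. By Lemma 2.2(b), vectors in $\ker J_\Theta$ vanish off the support, so $J_\Theta$ is invertible. Since $J_\Theta d'=J_\Sigma d'=-F(z)$, we get $\|d'\|\le\kappa\|F(z)\|$. □

**Theorem 4.2.** *Under the hypotheses of Theorem 4.1, let $\varepsilon=0<\varepsilon_0$. Then $\{z^k\}$ converges to a point $z^*\in Z^*$. There is an index $k_0$, which may depend on $A,B,q,z^0$, such that*

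$$\|z^k-z^*\|\le6\Lambda\kappa\,2^{-k}\varepsilon_0\qquad\text{for }k\ge k_0.$$

*Each iteration with $k\ge k_0$ takes $O(\Lambda^4\kappa^2\log(2\kappa))$ steps with Corrector G, and at most $\lceil4\kappa\rceil$ steps with Corrector H.*

*Proof.* By Theorem 4.1 and Lemma 4.4, $\operatorname{dist}(z^k,Z^*)\le\kappa\varepsilon_k$ for large $k$. Lemma 3.1 then applies to the call in Step 2, with $D=\kappa\varepsilon_k$ and $t=2\kappa$. This call needs at most the stated number of steps, which does not depend on $k$, and it moves by at most $3\Lambda\kappa\varepsilon_k$.

Hence Step 2 succeeds for all large $k$, and $\|z^{k+1}-z^k\|\le3\Lambda\kappa\varepsilon_k$. Summing this geometric series proves convergence and the estimate. The limit belongs to $Z^*$ because $F$ is continuous. □

## 5. Examples

The comparisons in this section are analytic; we report no numerical experiments.

**Example 5.1.** Let $e=(1,1)^T$, $f=(1,-1)^T$, $0<\delta<1$ and

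$$A=\tfrac18ee^T,\qquad B=A+I,\qquad q=e+\delta f.$$

Condition (1.2) holds, and $z^*=(4+5\delta,-\delta)^T$ solves (2.1). Since $N=I$, the map $F$ of (2.1) coincides with the map used in [5]. For nonnegative $z=ue+wf$, that is, for $|w|\le u$,

$$F(z)=-(1-u/2)e-\delta f,\qquad\|F(z)\|\ge\sqrt2\,\delta.\tag{5.1}$$

We start from $z^0=0$ and ask for $\|F(z)\|\le\delta$.

*(a) M-MMSGP needs more than $\beta/(18\delta)$ iterations, where $\beta$ is its backtracking factor.* Algorithm 3.1 of [5] computes

$$v^k=z^k-t_kF(z^k),\qquad z^{k+1}=z^k-\lambda_kF(v^k),\qquad\lambda_k=\frac{\langle F(v^k),z^k-v^k\rangle}{\|F(v^k)\|^2}.$$

Here $t_k$ is the spectral coefficient times a power of $\beta$. While the iterates are nonnegative, formula (3.4) of [5] gives $t_k\le\max\{1,\frac12+r\}\le\frac32$, since its parameters satisfy $r,\alpha_{\min}\le1$.

Write $z^k=u_ke+w_kf$, $\rho_k=1-u_k/2$ and $c_k=1-t_k/2\ge\frac14$. If also $v^k\ge0$, then (5.1) gives

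$$\lambda_k=t_k\frac{c_k\rho_k^2+\delta^2}{c_k^2\rho_k^2+\delta^2}\in\left[t_k,\frac{t_k}{c_k}\right],\qquad u_{k+1}=u_k+\lambda_kc_k\rho_k,\qquad w_{k+1}=w_k+\lambda_k\delta.$$

Hence $\rho_k$ stays positive, $u_k$ is nondecreasing, and $0\le w_k\le6k\delta$.

At $k=0$, the trial points $tq$ are nonnegative. The line-search test (3.2) of [5] holds for $t\le\frac23$, because then $1-t/2+\delta^2\ge t(1+\delta^2)$. So $2\beta/3\le t_0\le1$ and $u_1\ge\beta/3$. By induction, $v^{k-1}$ and $z^k$ are nonnegative as long as $6k\delta\le\beta/3$. The claim follows from (5.1).

*(b) Averaging the modulus map needs more than $2/(3\delta)$ evaluations.* The map $T(z)=M^{-1}(|z|+q)$ sends a nonnegative vector $ue+wf$ to $\frac23(u+1)e+(w+\delta)f$. The sets

$$X_k=\{ue+wf:0\le w\le\min\{u,k\delta\}\}$$

are convex and increasing, and $T(X_k)\subseteq X_{k+1}$ if $(k+1)\delta\le\frac23$. By (5.1), the claim holds for every method that only applies $T$ and forms convex combinations. This covers the Picard and Krasnosel'skii–Mann iterations, and Halpern's iteration with any restart rule.

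*(c) Algorithm 3.1 with Corrector H needs $O(\log^3(2/\delta))$ steps.* Multiplication by $M^{-1}$ changes residual norms by a factor of at most $\frac32$, and $\kappa$ does not depend on $\delta$. So Theorem 4.1(ii) applies.

**Example 5.2.** This is the standard chain construction for lower bounds; compare [20]. Let $S$ be the lower shift matrix, $\nu\ge2$ and $\gamma=1-1/\nu$. Take $M=I$, $N=\gamma S$ and $q=e_1$. Assumption 2.2 holds and $\kappa\le\nu$.

Consider methods that start from $0$ and $q$ and use linear combinations, componentwise operations that preserve zeros, and products with $N$ or $N^T$. Algorithm 3.1 with $z^0=0$ is such a method. After $i\le n-2$ products, every computed vector $z$ has $z_{i+2}=0$. With $r=F(z)$, we have $z_1=1+r_1$ and $z_{j+1}\ge\gamma z_j-|r_{j+1}|$. Hence

$$\gamma^{i+1}\le\sum_{j=1}^{i+2}\gamma^{i+2-j}|r_j|\le\sqrt\nu\,\|r\|.$$

Since $\gamma^\nu\ge\frac14$, for large $n$ residual $\varepsilon$ requires $i+1\ge\frac\nu2\log_2\frac1{\varepsilon\sqrt\nu}$. For these methods, the exponent $\frac32$ in Theorem 4.1(ii) therefore cannot be lowered below $1$.

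The same pair separates $\kappa$ from circuit imbalances such as those in [13]. For $\nu=2$, the kernel of $[A,\,-B]$ contains the vector of minimal support with $x=(1,1,\frac12,\dots,2^{2-n})^T$ and $y=e_1$. The circuit imbalance of this kernel, which is the largest absolute ratio of two nonzero entries of such a vector, is thus at least $2^{n-2}$, whereas $\kappa\le2$.

## 6. Conclusions

For every feasible HLCP with a sufficient pair, continuation in a truncated modulus gives an inverse-free method that converges R-linearly to a solution. In exact arithmetic, its step count is polynomial in a condition number of the matrices and polylogarithmic in the inverse relative residual, uniformly in the source term. This weakens the hypothesis of [5, Theorem 4.2] and adds a guarantee that M-MMSGP does not have, even in dimension two.

For monotone pairs, with one factorization, the exponent of $\kappa$ is $\frac32$, while our lower bound has exponent $1$. Closing this gap, and reducing the much larger exponent for general sufficient pairs, remain open.
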